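# Sharp rates and the exact acceleration threshold for accelerated Douglas–Rachford methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Sun accelerated the preconditioned Douglas–Rachford method for solvable saddle-point problems in Hilbert space whose primal functional is strongly convex with modulus $\gamma_1$. They proved weak convergence and $O(1/k^2)$ rates for acceleration factors $\gamma<\gamma^*=2\gamma_1/\|M\|$, where $M$ is the preconditioner. We determine the worst-case rates for every $\gamma>0$.

For $\gamma<\gamma^*$, the squared primal distance is in fact $o(1/k^2)$, and so is the restricted gap at tail averages. We describe these rates by summability conditions which, in infinite dimensions, no deterministic method using resolvents with scalar step sizes can improve. For $\gamma=\gamma^*$, weak convergence and the rate $O(1/k^2)$ persist, and the rate is attained. For $\gamma>\gamma^*$, the exact rate is $k^{-2\gamma^*/\gamma}$, and the dual iterates can be unbounded for a problem in the plane. These results also hold for the accelerated Chambolle–Pock method under its strict step-size condition.

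Finally, for the unpreconditioned method with non-increasing primal step sizes and a constant step-size product, no fixed sequence gives $O(1/k^2)$ for all moduli. Sequences that depend on the total number of iterations do, at an essentially logarithmic price which we characterize exactly.

## 1 Introduction

Our subject is the saddle-point problem
$$\min_{x\in\operatorname{dom}F}\ \max_{y\in\operatorname{dom}G}\ \mathcal L(x,y)=\langle Kx,y\rangle+F(x)-G(y) \tag{1}$$
on real Hilbert spaces $X$ and $Y$. The operator $K:X\to Y$ is linear and bounded, $F$ and $G$ are proper, convex and lower semi-continuous, and $F$ is strongly convex with modulus $\gamma_1>0$. We always assume that a saddle point $(x^*,y^*)$ exists.

Bredies and Sun [1] solve (1) by a Douglas–Rachford iteration whose linear step is preconditioned by an operator $M$. The primal and dual step sizes follow the rule
$$\sigma_{k+1}=\vartheta_k\sigma_k,\qquad \tau_{k+1}=\vartheta_k^{-1}\tau_k,\qquad \vartheta_k=(1+\gamma\sigma_k)^{-1/2}. \tag{2}$$
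They obtain $\|x^k-x^*\|^2=O(1/k^2)$, the same rate for restricted ergodic gaps, and weak convergence of $y^k$, provided that
$$\gamma<\gamma^*:=2\gamma_1/\|M\|. \tag{3}$$
The unaccelerated iteration converges for all step sizes. One may therefore ask whether (3) is needed, and whether the rates are final. Put $\kappa=\gamma^*/\gamma$. Our answer has three parts.

First, under (3) the rate $O(1/k^2)$ for the iterates is never attained. We prove
$$\sum_n n\,\sup_{k\ge n}\|x^k-x^*\|^2<\infty$$
and a corresponding statement for the gap at tail averages (Theorem 2). Conversely, for any deterministic resolvent-based method, each non-increasing sequence with this summability bounds the errors from below on a single infinite-dimensional problem (Theorem 3).

Second, $\gamma^*$ is the exact threshold. The three conclusions of [1] listed above remain true at $\gamma=\gamma^*$ (Theorem 1), and each can fail for $\gamma>\gamma^*$. The worst-case rate then drops to exactly $k^{-2\kappa}$, already for discrete total-variation denoising with any feasible preconditioner (Theorem 4). The dual iterates can grow almost like $k^{1-\kappa}$ (Theorem 5).

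Third, for the unpreconditioned method, no non-increasing sequence $(\sigma_k)$ with $\sigma_k\tau_k$ constant yields $O(1/k^2)$ for all moduli (Theorem 6). If the number of iterations is fixed in advance, this becomes possible. A loss factor $\Lambda_j$ in the distance at modulus $2^{-j}$ is then achievable, up to a constant, if and only if $\sum_j1/\Lambda_j<\infty$ (Theorem 7).

Rule (2) originates in the accelerated primal-dual method of Chambolle and Pock, which Theorems 1–5 also cover when $\sigma_0\tau_0\|K\|^2<1$. For that method, the $O(1/k^2)$ distance bound up to and including the threshold is in [2], and the ergodic gap bound up to half the threshold is in [3]. A related distance bound for operator splitting is in [4]. Rates faster than $1/k^2$ along subsequences were obtained for other primal-dual schemes in [5]. We are not aware of a little-$o$ result for the whole sequence, in Hilbert space and throughout the range (3).

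Our three regimes parallel those of Nesterov-type forward-backward methods. There, one has $o(1/k^2)$ on one side of the critical parameter [6], slower rates on the other side [7], and convergence of the iterates at the critical value [8]. See [9] for recent sharpness results. Our little-$o$ proof compares an iterate with a window of earlier ones, a device known from the subgradient method [10].

Lower bounds of order $1/k^2$ with an instance depending on $k$ are given in [11] for proximal oracles and in [12] for matrix-vector products. Recent exact constants for proximal and projection oracles are obtained and surveyed in [13]. Theorem 3 is a direct sum of the even/odd chains of [11]. The slowdown caused by overestimating the modulus is classical for stochastic approximation [14]. Limits of modulus-independent step sizes for gradient methods appear in [15], and dyadic grids of guesses are familiar from restart schemes [16].

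Section 2 rewrites the iterations and proves upper bounds for all $\gamma$. Section 3 determines the sharp rates, Section 4 treats other step-size sequences, and Section 5 collects the results.

## 2 The accelerated Douglas–Rachford iteration

Let $(\sigma_k)$ be positive and non-increasing, with $\sigma_k\tau_k=\sigma_0\tau_0$ and $\vartheta_k=\sigma_{k+1}/\sigma_k$. The method of [1] is as follows.

*Initialization:* $(\hat x^0,\hat y^0,d^0)\in X\times Y\times X$ and a feasible preconditioner, that is, a bounded self-adjoint $M\ge T=I+\sigma_0\tau_0K^*K$.

*Iteration:*
$$\left\{\begin{aligned}
x^{k+1}&=(I+\sigma_k\partial F)^{-1}(\hat x^k),\qquad y^{k+1}=(I+\tau_k\partial G)^{-1}(\hat y^k),\\
b^{k+1}&=(1+\vartheta_k)x^{k+1}-\vartheta_k\hat x^k-\sigma_kK^*\big((1+\vartheta_k)y^{k+1}-\hat y^k\big),\\
d^{k+1}&=d^k+M^{-1}(b^{k+1}-Td^k),\\
\hat x^{k+1}&=\vartheta_k(\hat x^k-x^{k+1})+d^{k+1},\qquad \hat y^{k+1}=y^{k+1}+\tau_{k+1}Kd^{k+1}.
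\end{aligned}\right.\tag{paDR}$$

The unpreconditioned case $M=T$ is called (aDR); there, $d^0$ does not affect the iterates. We treat in parallel the method of [2],
$$\left\{\begin{aligned}
y^{k+1}&=(I+\tau_k\partial G)^{-1}(y^k+\tau_kKd^k),\\
x^{k+1}&=(I+\sigma_k\partial F)^{-1}(x^k-\sigma_kK^*y^{k+1}),\\
d^{k+1}&=x^{k+1}+\vartheta_k(x^{k+1}-x^k),\qquad d^0=x^0.
\end{aligned}\right.\tag{aCP}$$
For (aCP) we assume $\sigma_0\tau_0\|K\|^2<1$ and put $M=I$. The acceleration parameter of [2] is half of ours.

With $\omega=\sqrt{\sigma_0\tau_0}$, replace $K,G,y,\tau_k$ by $\omega K,G(\omega\,\cdot),y/\omega,\tau_k/\omega^2$. This leaves $x^k$, $T$ and $M$ unchanged, so we may assume $\sigma_k\tau_k=1$ in all proofs.

We write $\Delta a^k=a^{k+1}-a^k$ and $\langle\cdot,\cdot\rangle_M=\langle M\cdot,\cdot\rangle$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. The indicator function of a set $A$ is $\mathcal I_A$.

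For $k\geq1$, let $\xi^k\in\partial F(x^k)$ and $\eta^k\in\partial G(y^k)$ be the subgradients produced by the resolvents. For (paDR), the last line of the iteration reads
$$\hat x^k=d^k+\sigma_k\xi^k,\qquad \hat y^k=y^k+\tau_kKd^k, \tag{4}$$
and we define $\xi^0,y^0$ so that (4) also holds for $k=0$. For (aCP), put $\xi^0=-K^*y^0$. In both cases set
$$Lx=(x,Kx),\qquad p^k=(\xi^k,y^k),\qquad w^k=(x^k,\eta^k),\qquad e^k=d^k+\sigma_kM^{-1}L^*p^k .$$
For (paDR), every pair $(e^0,p^0)$ arises from some initialization.

The next lemma is a block-diagonal version of the proximal point interpretation of Douglas–Rachford splitting [17, 1].

**Lemma 1.** *There are $\beta\in[0,1)$, a self-adjoint operator $P$ on $X\times Y$ with $\|P\|\le1$, and vectors $v^k$ such that, for all $k\ge0$,*
$$\tau_kM\Delta e^k=-L^*p^{k+1}, \tag{5a}$$
$$w^{k+1}=Le^{k+1}-\sigma_kP\Delta v^k, \tag{5b}$$
$$\|Pp^{k+1}-v^{k+1}\|\le\beta\tau_k\|\Delta e^k\|_M . \tag{5c}$$
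*Moreover,*
$$\|p\|\le C(\|Pp\|+\|L^*p\|)\quad\text{for all }p\in X\times Y. \tag{6}$$
*For (paDR) one can take $\beta=0$.*

*Proof.* For (paDR), (4) gives $w^{k+1}=Ld^k-\sigma_k\Delta p^k$, and the definition of $b^{k+1}$ gives $b^{k+1}=L^*w^{k+1}-\sigma_{k+1}L^*p^{k+1}$. Since $T=L^*L$,
$$M\Delta d^k=-\sigma_kL^*\Delta p^k-\sigma_{k+1}L^*p^{k+1}.$$
This is (5a). It also shows that $e^{k+1}=d^k-\sigma_kM^{-1}L^*\Delta p^k$, whence
$$w^{k+1}=Le^{k+1}-\sigma_kQ\Delta p^k,\qquad Q=I-LM^{-1}L^*.$$
As $L^*L\le M$, we have $0\le Q\le I$. Take $P=Q^{1/2}$ and $v^k=Pp^k$. Estimate (6) follows from $\|p\|^2=\|Pp\|^2+\langle M^{-1}L^*p,L^*p\rangle$.

For (aCP), we have $\Delta x^k=-\sigma_kL^*p^{k+1}$. Hence $e^k=x^k$ and $d^k=x^{k+1}+\sigma_kL^*\Delta p^k$, so that
$$\eta^{k+1}=Kx^{k+1}-\sigma_k(\Delta y^k-KL^*\Delta p^k).$$
Take $P(\xi,y)=(0,y)$, $v^k=(0,y^k-KL^*p^k)$ and $\beta=\|K\|$. Here (6) follows from $\xi=L^*p-K^*y$. ∎

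### 2.1 Convergence analysis

Fix a saddle point and put $p^*=(-K^*y^*,y^*)$, so that $L^*p^*=0$. Relations (5) are unchanged if we subtract $x^*,Lx^*,p^*,Pp^*$ from $e^k,w^k,p^k,v^k$. This corresponds to translating $\mathcal L$. We may thus assume that $(x^*,y^*)=(0,0)$, that $F,G\ge0$, and that $F(0)=G(0)=0$.

The function $H(\xi,y)=F^*(\xi)+G(y)$ and its conjugate are then non-negative, and $w^k\in\partial H(p^k)$ for $k\geq 1$. Define
$$h_k=\langle w^{k+1},p^{k+1}\rangle,\qquad \tilde h_k=h_k-\gamma_1\|x^{k+1}\|^2 .$$
Strong convexity gives $\tilde h_k\ge0$. Since $h_k=H(p^{k+1})+H^*(w^{k+1})$, the Fenchel–Young inequality yields
$$\langle w^{i+1},p^{j+1}\rangle\le h_i+h_j\qquad(i,j\ge0). \tag{7}$$
By (5a) and (5b), the left-hand side satisfies
$$\tau_i\sigma_j\langle w^{i+1},p^{j+1}\rangle=-\tau_i\langle e^{i+1},\Delta e^j\rangle_M-\sigma_j\langle\Delta v^i,Pp^{j+1}\rangle. \tag{8}$$
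Finally, put
$$W_k=\tau_k^2\|e^k\|_M^2+\|v^k\|^2,\qquad r_k=\tau_k^2\|\Delta e^k\|_M^2+\|\Delta v^k\|^2 .$$

**Lemma 2.** *For all $k\ge0$,*
$$\tau_k^2\|e^{k+1}\|_M^2+\|v^{k+1}\|^2+(1-\beta)r_k+2\tau_kh_k\le W_k, \tag{9}$$
$$\|x^{k+1}-e^{k+1}\|\le\sigma_k\sqrt{r_k}. \tag{10}$$
*In particular, $\sigma_k^2W_k$ is non-increasing and $\|x^{k+1}\|^2\le C\sigma_k^2W_k$.*

*Proof.* Take $i=j=k$ in (8), multiply by $2\tau_k$, and use
$$2\langle a^{k+1},\Delta a^k\rangle=\|a^{k+1}\|^2-\|a^k\|^2+\|\Delta a^k\|^2.$$
By (5c), replacing $Pp^{k+1}$ by $v^{k+1}$ costs at most $\beta r_k$. This proves (9). The first component of (5b) gives (10). The last two assertions follow from $\sigma_{k+1}\le\sigma_k$ and $M\ge I$. ∎

Until the end of Section 3, the step sizes obey (2), and $\alpha=\min\{\kappa,1\}$. Then $\tau_{k+1}^2=\tau_k^2+\gamma\tau_k$ and $\tau_k\asymp k+1$. Since $\log(\tau_{k+1}^2/\tau_k^2)=\gamma\sigma_k+O(k^{-2})$,
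$$\gamma\sum_{k<n}\sigma_k=2\log n+O(1). \tag{11}$$

**Proposition 1.** *With $C$ independent of $F$, $G$ and the initialization, we have for $n\geq1$*
$$W_n+n^2\|x^n\|^2+\|p^n\|^2+\sum_{k<n}(r_k+\tau_k\tilde h_k)\le CW_0\,n^{2-2\alpha}.$$
*If $\kappa\ge1$, then $W_k$ converges. If $\kappa>1$, then $W_k$ is non-increasing from some index $k_0\geq1$ on, and the numbers*
$$\delta_k=r_k+\tau_kh_k+\tau_k\|e^k\|_M^2$$
*are summable.*

*Proof.* Put $C_0=8\gamma_1^2/(1-\beta)$. By (10) and Young's inequality,
$$\begin{aligned}2\gamma_1\tau_k\|x^{k+1}\|^2&\ge2\gamma_1\tau_k\|e^{k+1}\|^2-4\gamma_1\|e^{k+1}\|\sqrt{r_k}\\&\ge(\kappa\gamma\tau_k-C_0)\|e^{k+1}\|_M^2-\tfrac{1-\beta}2r_k .\end{aligned}$$
Inserting this in (9) gives
$$W_{k+1}+\tfrac{1-\beta}{2}r_k+2\tau_k\tilde h_k\le W_k+\big((1-\kappa)\gamma\tau_k+C_0\big)\|e^{k+1}\|_M^2 . \tag{12}$$
The last term is at most $\epsilon_kW_{k+1}$, where $\epsilon_k=(1-\alpha)\gamma\sigma_k+C_0\sigma_k^2$.

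For the finitely many $k$ with $\epsilon_k>1/2$, use the monotonicity of $\sigma_k^2W_k$. For the others, $W_{k+1}\le W_k/(1-\epsilon_k)$. By (11), this gives $W_n\le CW_0n^{2-2\alpha}$. Summing (12) now bounds the sum in the statement. The bound on $x^n$ follows from Lemma 2, and the bound on $p^n$ from (5a), (5c) and (6).

If $\kappa\ge1$, then $W_{k+1}\le W_k+O(k^{-2})$, so $W_k$ converges. If $\kappa>1$, the coefficient on the right of (12) is at most $-c\tau_k$ for large $k$. Thus $W_k$ is eventually non-increasing and $\sum_k\tau_k\|e^{k+1}\|_M^2<\infty$. By (10), $\sum_k\tau_k\|x^{k+1}\|^2$ is finite too, and hence so is $\sum_k\delta_k$. ∎

For $R>0$ and $z=(x,y)\in\operatorname{dom}F\times\operatorname{dom}G$, define the restricted gap
$$\mathfrak G_R(z)=\sup\{\mathcal L(x,y')-\mathcal L(x',y):\ x'\in\operatorname{dom}F,\ y'\in\operatorname{dom}G,\ \|y'-y^*\|\le R\},$$
and set $\mathfrak G_R=\infty$ elsewhere. For $R$ large enough, it dominates any given gap over bounded sets as used in [1]. It is always at least $\frac{\gamma_1}2\|x-x^*\|^2$.

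We average the points $(x^{k+1},y^{k+1})$, $m\le k<n$, with weights proportional to $\tau_k$. The choice $m=0$ gives the ergodic sequence $z^n_{\rm erg}$ of [1]. The choice $m=\lceil n/2\rceil$, for $n\geq2$, gives the tail average $z^n_{\rm tail}$.

**Lemma 3.** *Let bars denote these averages of $x^{k+1},y^{k+1},p^{k+1},\eta^{k+1}$, and let $\bar h$ be the average of $\tilde h_k$. Then*
$$\mathfrak G_R(\bar x,\bar y)\le\bar h+\frac{\gamma_1}2\|\bar x\|^2+\frac{\|\gamma_1\bar x-L^*\bar p\|^2}{2\gamma_1}+R\|K\bar x-\bar\eta\|. \tag{13}$$
*Moreover,*
$$\sum_{k=m}^{n-1}\tau_kL^*p^{k+1}=M\Big(\tau_m^2e^m-\tau_n^2e^n+\gamma\sum_{k=m}^{n-1}\tau_ke^{k+1}\Big), \tag{14}$$
$$\Big\|\sum_{k=m}^{n-1}\tau_k(Kx^{k+1}-\eta^{k+1})\Big\|\le(1+\|K\|)\|v^n-v^m\|. \tag{15}$$

*Proof.* The subgradient inequalities, with strong convexity for $F$, give
$$\begin{aligned}&\mathcal L(x^{k+1},y')-\mathcal L(x',y^{k+1})-\tfrac{\gamma_1}2\|x^{k+1}\|^2\\&\qquad\le\tilde h_k+\langle\gamma_1x^{k+1}-L^*p^{k+1},x'\rangle-\tfrac{\gamma_1}2\|x'\|^2+\langle Kx^{k+1}-\eta^{k+1},y'\rangle .\end{aligned}$$
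The left-hand side is convex in $(x^{k+1},y^{k+1})$. Averaging and maximizing over $(x',y')$ proves (13). Summation by parts in (5a) gives (14), and (15) follows from (5b) by telescoping. ∎

**Theorem 1.** *For every $\gamma>0$, the iterations (paDR) and (aCP) with rule (2) satisfy*
$$\|x^n-x^*\|^2=O(n^{-2\alpha}),\qquad \mathfrak G_R(z^n_{\rm erg})=O(n^{-2\alpha}),\qquad \|y^n\|=O(n^{1-\alpha}).$$
*If $\gamma\le\gamma^*$, then $y^n$ converges weakly to the dual part of a saddle point.*

*Proof.* The first and third estimates are in Proposition 1. For the second, the total weight is of order $n^2$. Proposition 1, (14) and (15) therefore give
$$\bar h=O(n^{-2\alpha}),\qquad \|\bar x\|+\|L^*\bar p\|=O(n^{-\alpha}),\qquad \|K\bar x-\bar\eta\|=O(n^{-1-\alpha}),$$
and (13) applies.

Let $\gamma\le\gamma^*$. Then $(y^k)$ is bounded and $r_k\to0$, so $(\xi^k+K^*y^k,\eta^k-Kx^k)\to0$ by (5). This vector belongs to the maximally monotone optimality operator of (1) at $(x^k,y^k)$. By weak-strong closedness, each weak cluster point of $(y^k)$ is the dual part of a saddle point.

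Let $y',y''$ be two cluster points, and let $p',p''$ be the corresponding vectors $p^*$. The energies $W_k$ centred at these two saddle points converge, and hence so does $\langle v^k,P(p'-p'')\rangle$. Along the respective subsequences, $v^k$ tends weakly to $Pp'$ and $Pp''$, by (5c). Thus $P(p'-p'')=0$. Since also $L^*(p'-p'')=0$, (6) gives $y'=y''$. ∎

## 3 Sharp convergence rates

### 3.1 Acceleration factors below the threshold

For $\kappa>1$, summability of $\delta_k$ shows that $k\|x^k-x^*\|$ is small along a subsequence. If $y^k$ converges strongly, then $W_k$, centred at the limit, tends to zero, and the whole sequence is small. In general, however, energy may remain in $v^k$ and could return to $\tau_ke^k$ for short periods. The next lemma excludes this by using (7) for $i\ne j$.

**Lemma 4.** *Let $\kappa>1$, $N\ge k_0$ and $D_N=\sum_{k=N}^{12N}\delta_k$. For all $n,n'\in[3N,12N]$,*
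$$\tau_n^2\|e^n\|_M^2+\|v^n-v^{n'}\|^2\le CD_N,$$
*with $C$ independent of $N$.*

*Proof.* All indices below lie in $[N,12N]$, where $\tau_k\asymp N$ and $\sigma_k\asymp1/N$. Choose $m\in[N,2N)$ with $\delta_m\le D_N/N$. Then $\|e^m\|_M^2\le CD_N/N^2$. Put $S_j=\sum_{i=j}^{n-1}\tau_ie^{i+1}$.

Sum (8) over $m\le j<i<n$ and apply (7). This gives
$$\sum_{j=m}^{n-1}\sigma_j\langle v^{j+1}-v^n,Pp^{j+1}\rangle\le\sum_{j=m}^{n-1}\langle S_{j+1},\Delta e^j\rangle_M+CN\sum_{k=m}^{n-1}h_k. \tag{16}$$
The last term is at most $CD_N$. Since $S_n=0$, the first sum on the right equals
$$\sum_{j=m}^{n-1}\tau_j\langle e^{j+1},e^j\rangle_M-\langle S_m,e^m\rangle_M.$$
By the Cauchy–Schwarz inequality, $\|S_m\|_M^2\le CN^2D_N$. Hence this expression is also at most $CD_N$.

For the left-hand side of (16), we use (5c), Young's inequality and then $W_{j+1}\ge W_n$:
$$\begin{aligned}2\langle v^{j+1}-v^n,Pp^{j+1}\rangle&\ge\tfrac12\|v^{j+1}-v^n\|^2+\|v^{j+1}\|^2-\|v^n\|^2-2r_j\\&\ge\tfrac12\|v^{j+1}-v^n\|^2+\tau_n^2\|e^n\|_M^2-\tau_{j+1}^2\|e^{j+1}\|_M^2-2r_j .\end{aligned}$$
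After multiplication by $\sigma_j$, the two subtracted terms sum to at most $CD_N$. Keeping the remaining terms only for $2N\le j<3N$, we obtain
$$\tau_n^2\|e^n\|_M^2+\frac1N\sum_{j=2N}^{3N-1}\|v^{j+1}-v^n\|^2\le CD_N .$$
The same bound holds for $n'$, and the triangle inequality completes the proof. ∎

**Theorem 2.** *If $\gamma<\gamma^*$, then (paDR) and (aCP) with rule (2) satisfy*
$$\sum_{n\ge1}n\,\sup_{k\ge n}\|x^k-x^*\|^2<\infty,\qquad \sum_{n\ge2}n^3\sup_{k\ge n}\mathfrak G_R(z^k_{\rm tail})^2<\infty .$$
*In particular, $\|x^n-x^*\|^2=o(1/n^2)$ and $\mathfrak G_R(z^n_{\rm tail})=o(1/n^2)$.*

*Proof.* Lemma 4 and (10) give $\|x^k\|^2\le CD_N/N^2$ for $3N<k\le12N$. Let $6N\le n\le12N$. For the tail average, Lemma 4, (14) and (15) yield
$$\bar h+\|\bar x\|^2+\|L^*\bar p\|^2\le CD_N/N^2,\qquad\|K\bar x-\bar\eta\|\le C\sqrt{D_N}/N^2 .$$
As $D_N$ is bounded, (13) gives $\mathfrak G_R(z^n_{\rm tail})^2\le CD_N/N^4$.

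Now take $N=2^l\ge k_0$. The intervals $[6N,12N]$ cover all large integers, and $\sum_lD_{2^l}\le4\sum_k\delta_k<\infty$. This proves both little-$o$ statements. Apart from finitely many finite terms, the two series are bounded, with $s=2$ and $s=4$ respectively, by
$$C\sum_l2^{sl}\sum_{l'\ge l}2^{-sl'}D_{2^{l'}}\le C\sum_{l'}D_{2^{l'}}<\infty. \qquad ∎$$

To show that Theorem 2 is final, we consider arbitrary *resolvent methods*. Such a method is deterministic, knows $K$ and $\gamma_1$, and evaluates resolvents of $\partial F$ and $\partial G$ at adaptively chosen points and scalar step sizes. After $2k$ evaluations it returns a pair $z^k=(x^k,y^k)$. Both iterations above are of this type, with any averaging and any preconditioner.

**Theorem 3.** *Let $X=Y=\ell^2$, $K=I$ and $\gamma_1>0$. Let $(a_k)$ and $(b_k)$ be positive and non-increasing, with $\sum ka_k<\infty$ and $\sum k^3b_k^2<\infty$. For each resolvent method there is a solvable problem (1) on which*
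$$\|x^k-x^*\|^2\ge a_k\quad\text{and}\quad\mathfrak G_1(z^k)\ge b_k\qquad\text{for all }k\ge1 .$$

*Proof.* Split $X$ into infinite-dimensional orthogonal summands $X_j$, $j\ge0$. Put
$$n_j=2^{j+3},\qquad c_j=\big(2a_{2^j}/n_j+n_jb_{2^j}^2\big)^{1/2} .$$
By Cauchy condensation, $\sum_jc_j^2n_j^3<\infty$.

Given orthonormal vectors $u_{j,1},\dots,u_{j,n_j}\in X_j$, write $t_{j,i}=\langle x,u_{j,i}\rangle$. Define
$$\begin{aligned}A&=\{x:\ t_{j,1}=c_j\text{ and }t_{j,i}=t_{j,i+1}\text{ for all }j\text{ and even }i<n_j\},\\ B&=\{x:\ t_{j,i}=t_{j,i+1}\text{ for all }j\text{ and odd }i<n_j\},\end{aligned}$$
and let $F=\frac{\gamma_1}2\|\cdot\|^2+\mathcal I_A$ and $G=\mathcal I_{B^\perp}$. The series
$$x^*=\sum_jc_j\sum_iu_{j,i},\qquad y^*=-\gamma_1\sum_jc_j\sum_{i\text{ odd}}(n_j-i)(u_{j,i+1}-u_{j,i})$$
converge, with $x^*\in A\cap B$ and $y^*\in B^\perp$. The identity
$$\sum_{i=1}^nu_i=nu_1+\sum_{i<n}(n-i)(u_{i+1}-u_i)$$
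shows that $\gamma_1x^*+y^*$ is normal to $A$. So $(x^*,y^*)$ is a saddle point.

With $\Pi$ denoting orthogonal projection, the resolvents at $q$ are $\Pi_A(q/(1+\sigma\gamma_1))$ and $q-\Pi_Bq$. Each projection replaces linked pairs of coordinates by their mean, and $\Pi_A$ also sets $t_{j,1}=c_j$.

We choose the vectors while the method runs. When the $i$-th query is submitted, choose $u_{j,i}$ in each block with $n_j\ge i$. Take it orthogonal to the earlier vectors, to the first $i$ query points, and to all primal outputs so far. The coordinates of this query with index at least $i$ will then vanish. Hence its answer depends only on vectors already chosen, and all answers agree with the final problem.

Let $2^j\le k<2^{j+1}$. The output $x^k$ has $t_{j,i}=0$ for $i>2k$, and so for all $i>n_j/2$. Therefore $\|x^k-x^*\|^2\ge c_j^2n_j/2\ge a_k$.

If the gap is finite, then $x^k\in A$. The $n_j/2$ differences $t_{j,i}-t_{j,i+1}$ with odd $i$ then sum to $c_j$, which implies $\|\Pi_{B^\perp}x^k\|^2\ge c_j^2/n_j\ge b_k^2$. Testing with $x'=x^*$ and $y'=y^*+\Pi_{B^\perp}x^k/\|\Pi_{B^\perp}x^k\|$ gives $\mathfrak G_1(z^k)\ge b_k$. ∎

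*Remark 1.* No rate $O(\omega_k/k^2)$ with $\omega_k\to0$ holds for the squared distance on all problems. To see this, choose increasing $k_i$ with $\omega_{k_i}\le4^{-i}$ and apply Theorem 3 with $a_k=\sum_{i:\,k_i\ge k}2^{-i}k_i^{-2}$.

*Remark 2.* Theorem 2 fails with $z_{\rm erg}$ in place of $z_{\rm tail}$. On $\mathbb R$, take $K=0$, $G=0$ and $F(x)=\frac{\gamma_1}2x^2+x+\mathcal I_{[0,\infty)}(x)$. If $x^1>0$, the first iterate alone forces $\mathfrak G_R(z^n_{\rm erg})\ge c/n^2$.

### 3.2 Acceleration factors at and above the threshold

Both examples in this subsection contain an eigendirection of $M$, with eigenvalue $\mu\ge1$, along which the dual variable does not act. By (4) and (5a), the components along this direction satisfy
$$(1+\sigma_ka_k)x_{k+1}=e_k+\sigma_k(1-\tfrac1\mu)\xi_k,\qquad \xi_{k+1}=a_kx_{k+1},\qquad e_{k+1}=e_k-\tfrac{\sigma_k}{\mu}\xi_{k+1}, \tag{17}$$
with coefficients $a_k\ge\gamma_1$. For (aCP), the same recursion holds with $\mu=1$.

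**Lemma 5.** *There are $(e_0,\xi_0)$ and $\epsilon_0>0$ such that, whenever all $a_k\in[\gamma_1,\gamma_1+\epsilon_0]$, the solution of (17) satisfies*
$$x_k\asymp e_k\asymp\exp\Big(-\frac1\mu\sum_{j<k}\sigma_ja_j\Big)\quad\text{for large }k.$$
*The same holds for positive multiples of $(e_0,\xi_0)$. If $\mu=1$, one can take $(e_0,\xi_0)=(1,0)$.*

*Proof.* For $\mu=1$, we have $x_{k+1}=e_{k+1}=e_k/(1+\sigma_ka_k)$, and the claim follows from $\sum\sigma_k^2<\infty$.

Let $\mu>1$ and $a_k\le2\gamma_1$. If $|\xi_k|<4\gamma_1e_k$, then
$$x_{k+1}=e_k\big(1+O(\sigma_k)\big),\qquad e_{k+1}=e_k\big(1-\sigma_ka_k/\mu+O(\sigma_k^2)\big),$$
with uniform constants. Thus the open cone $\{|\xi|<4\gamma_1e\}$ is invariant from some index $k_1$ on, and the claim holds for solutions lying in it at that index.

Each step of (17) is invertible because $\mu>1$. Choose $(e_0,\xi_0)$ so that $(e_{k_1},\xi_{k_1})=(1,0)$ when $a_k\equiv\gamma_1$. By continuity, the solution still reaches the cone if $\epsilon_0$ is small. Positive multiples are covered by linearity. ∎

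**Theorem 4.** *Suppose that $\|M\|$ is an eigenvalue of $M$, and let $G=\mathcal I_{\mathcal C}$ with $\mathcal C$ non-empty, bounded, closed and convex. For every $\gamma>0$ there are $f\in X$ and an initialization such that, for $F=\frac{\gamma_1}2\|\cdot-f\|^2$ and large $n$,*
$$\|x^n-x^*\|^2\asymp n^{-2\kappa}.$$
*If $\gamma\ge\gamma^*$, then also $\mathfrak G_R(z^n_{\rm erg})\asymp n^{-2\kappa}$ and $\mathfrak G_R(z^n_{\rm tail})\ge cn^{-2\kappa}$.*

*Proof.* Let $M\phi=\mu\phi$ with $\mu=\|M\|$ and $\|\phi\|=1$. Let $y^*$ maximize $\langle K\phi,\cdot\rangle$ over $\mathcal C$. For $t>0$, put $x^*=t\phi$ and $f=x^*+K^*y^*/\gamma_1$. Then $(x^*,y^*)$ is a saddle point.

Take the bounded solution of Lemma 5 with $a_k\equiv\gamma_1$, and choose $t$ so large that $t+e_k-\sigma_k\xi_k/\mu\ge0$ for all $k$. Initialize the method so that
$$y^k=y^*,\qquad e^k=x^*+e_k\phi,\qquad \xi^k=-K^*y^*+\xi_k\phi$$
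holds for $k=0$. If these identities hold at step $k$, then $d^k=(t+e_k-\sigma_k\xi_k/\mu)\phi$. Hence $Kd^k$ lies in the normal cone of $\mathcal C$ at $y^*$, and $y^{k+1}=y^*$. The remaining updates are (17), so the identities hold for all $k$.

Consequently $x^k-x^*=x_k\phi$, and $x_k\asymp k^{-\kappa}$ by Lemma 5 and (11). If $\kappa\le1$, both averages of $x_k$ are also of order $n^{-\kappa}$. The gap estimates follow from $\mathfrak G_R(x,y)\ge\frac{\gamma_1}2\|x-x^*\|^2$ and Theorem 1. ∎

The eigenvalue assumption always holds in finite dimensions. With $K$ the discrete gradient and $\mathcal C$ a product of discs, Theorem 4 applies to the total-variation denoising model tested in [1], for each regularization parameter and each feasible preconditioner. In particular, $\|M\|$ cannot be replaced by anything smaller in (3).

Above the threshold, convergence itself can fail.

**Theorem 5.** *Let $X=Y=\mathbb R^2$, let $K$ and $M$ be positive multiples of the identity, and let $\gamma>\gamma^*$. For $0<\epsilon<\min\{1-\kappa,\frac12\}$, put $\nu=(1+\kappa+\epsilon)/\kappa$ and*
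$$F(x)=\tfrac{\gamma_1}2\|x\|^2+\mathcal I_{\{x_2\ge|x_1|^\nu\}}(x),\qquad G(y)=\mathcal I_{\{y_1=0\}}(y).$$
*The origin is a saddle point, but there are initializations arbitrarily close to it for which*
$$\limsup_{n\to\infty}\ n^{-(1-\kappa-\epsilon)}\|y^n\|>0 .$$

*Proof.* We have $0\in\partial F(0)$, $0\in\partial G(0)$ and $\nu>2$. Start with $y^0=0$ and with vanishing second components of $e^0$ and $\xi^0$. Let their first components be a small positive multiple of the pair in Lemma 5.

For $k\ge1$ we have $y_1^k=0$, $\eta_2^k=0$ and
$$\xi^k=\gamma_1x^k+\lambda_k\big(\nu|x_1^k|^{\nu-2}x_1^k,\,-1\big),\qquad\lambda_k\ge0 .$$
The first components therefore obey (17) with $a_{k-1}=\gamma_1+\nu\lambda_k|x_1^k|^{\nu-2}$. Since $\lambda_k=\gamma_1x_2^k-\xi_2^k$, Proposition 1 gives
$$0\le a_{k-1}-\gamma_1\le CW_0^{(\nu-1)/2}k^{1-\kappa-\kappa(\nu-2)}=CW_0^{(\nu-1)/2}k^{-\epsilon}.$$
So Lemma 5 applies if $W_0$ is small. As $\sum\sigma_k(a_k-\gamma_1)<\infty$, it yields $x_1^k\asymp k^{-\kappa}$.

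The constraint in $F$ now forces $x_2^k\ge ck^{-1-\kappa-\epsilon}$ for large $k$. Taking the second component in (15), with $m=0$, we obtain
$$\|v^n\|\ge cn^{1-\kappa-\epsilon}\quad\text{for large }n.$$
On the other hand, (5a), (5c) and $\xi^n=L^*p^n-K^*y^n$ give $\|v^n\|\le C(\|y^n\|+\sqrt{r_{n-1}})$. By Proposition 1, each interval $[N,2N]$ contains an $n$ with $r_{n-1}\le Cn^{1-2\kappa}$. Since $\epsilon<\frac12$, the claim follows along these indices. ∎

Thus the growth exponent $1-\kappa$ in Theorem 1 cannot be lowered.

## 4 Step-size strategies for an unknown modulus

We now drop rule (2) and consider (aDR) with arbitrary non-increasing $\sigma_k$ and $\sigma_k\tau_k=1$. Two problems on the real line impose opposite demands on the step sizes.

The first is $K=0$, $G=0$, $F(x)=\frac{\gamma_1}2x^2$. Here $\hat x^{k+1}=x^{k+1}=\hat x^k/(1+\sigma_k\gamma_1)$, so
$$|x^n|\ge|\hat x^0|\exp\Big(-\gamma_1\sum_{k<n}\sigma_k\Big). \tag{18}$$
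The second penalizes small dual steps. Put $\Theta_m=\sum_{k<m}\tau_k$.

**Lemma 6.** *Suppose that $\gamma_1\sigma_0\le1\le\gamma_1\sum_{k<m}\sigma_k$. Let $F(x)=\frac{\gamma_1}2x^2$, $G=\mathcal I_{[0,\infty)}$ and $K=s=\frac12\sqrt{\gamma_1/\Theta_m}$. Then $s\le\frac12$, the origin is a saddle point, and for some initialization with $|\hat x^0|\le\sigma_0$ and $|\hat y^0|\le1$,*
$$|x^n|\ge\frac1{16\sqrt{\gamma_1\Theta_m}}\exp\Big(-\gamma_1\sum_{k=m}^{n-1}\sigma_k\Big)\qquad(n>m).$$

*Proof.* The bound on $s$ follows from $\Theta_m\ge\tau_0\ge\gamma_1$, and clearly $0\in\partial F(0)$ and $0\in\partial G(0)$. Put
$$\mu=1+s^2,\qquad u_k=-e^k,\qquad t_k=-\xi^k,\qquad z_k=(y^k+st_k)/\mu.$$
Then (4) reads $\hat x^k=-u_k-\sigma_ksz_k$ and $\hat y^k=z_k-\tau_ksu_k$. Start with $u_0=t_0=0$ and $y^0=1$, which meets the stated bounds. The iteration is
$$t_{k+1}=\frac{\gamma_1(u_k+\sigma_ksz_k)}{1+\sigma_k\gamma_1},\qquad y^{k+1}=\max\{\hat y^k,0\},\qquad u_{k+1}=u_k+\frac{\sigma_k}\mu(sy^{k+1}-t_{k+1}).$$
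Eliminating $t_{k+1}$ gives
$$(1+\sigma_k\gamma_1)u_{k+1}=u_k+\frac{\sigma_ks}\mu y^{k+1}+\frac{\sigma_k^2\gamma_1s}\mu(y^{k+1}-\hat y^k). \tag{19}$$

The last term is non-negative. It vanishes unless $y^{k+1}=0$, and in that case $u_{k+1}=u_k-\sigma_kt_{k+1}/\mu$. Induction therefore shows
$$0\le u_k\le s/\gamma_1,\qquad 0\le t_k\le s,\qquad 0\le y^k,z_k\le1.$$
Since $z_k\ge y^k-s^2$ and $\tau_k\ge\gamma_1$, we get $y^{k+1}\ge y^k-2\tau_ks^2/\gamma_1$. Hence $y^k\ge\frac12$ for $k\le m$.

For $k<m$, (19) now gives $(1+\sigma_k\gamma_1)u_{k+1}\ge u_k+\sigma_ks/4$. It follows that
$$u_m\ge\frac s{4\gamma_1}\Big(1-\prod_{k<m}(1+\sigma_k\gamma_1)^{-1}\Big)\ge\frac s{8\gamma_1}.$$
For all $k$, both $u_{k+1}$ and $|x^{k+1}|=t_{k+1}/\gamma_1$ are at least $u_k/(1+\sigma_k\gamma_1)$. This proves the claim. ∎

**Theorem 6.** *For every positive non-increasing sequence $(\sigma_k)$, with $\sigma_k\tau_k$ constant, there are a solvable problem (1) with some modulus $\gamma_1>0$ and an initialization for which (aDR) satisfies $\limsup_k k\|x^k-x^*\|=\infty$.*

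*Proof.* If $k\sigma_k\le B$ for all $k$, then (18) with $\gamma_1=1/(2B)$ and $\hat x^0=1$ gives $|x^k|\ge ck^{-1/2}$.

Otherwise, take $\gamma_1=1/\sigma_0$ and increasing indices $m_i$ with $m_i\sigma_{m_i}\ge16^i\sigma_0$. Since $\Theta_m\le m\tau_m$, Lemma 6 provides scalar problems with $|x^{m_i+1}|\ge c\,4^i/m_i$. Form their direct sum on $\ell^2$ and multiply the $i$-th initialization by $2^{-i}$. The iteration acts coordinatewise and is positively homogeneous, so $m_i\|x^{m_i+1}\|\ge c\,2^i$. ∎

The situation changes if the step sizes may depend on the total number $N$ of iterations. Call $1=\sigma_0\ge\dots\ge\sigma_N>0$, with $\tau_k=1/\sigma_k$, a *schedule of length $N$*.

For such a schedule, let $E_j$ be the supremum of $\|x^N-x^*\|$ for (aDR) over all problems with modulus $2^{-j}$ for which $K$, $\hat x^0$, $\hat y^0$, $x^*$ and $y^*$ have norm at most $1$. If $j$ is known, the proof below, with a single phase, gives $E_j\le C2^j/N$. We measure the loss relative to this bound.

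**Theorem 7.** *For positive numbers $\Lambda_j$, $j\ge0$, the following are equivalent.*

1. *There are a constant $C$ and, for every $N\geq1$, a schedule of length $N$ such that $E_j\le C\Lambda_j2^j/N$ for all $j$.*
2. *$\sum_j1/\Lambda_j<\infty$.*

*Proof.* Assume the second statement. After scaling, $\sum_j1/\Lambda_j<1$. Let phase $l$ consist of $\lfloor N/\Lambda_l\rfloor$ steps with
$$\tau_{k+1}=\tau_k+2^{-l}/12.$$
Run the finitely many non-empty phases in order of decreasing $l$, and then keep $\tau_k$ constant.

Fix $\gamma_1=2^{-j}$, and let $m<N$ be the total length of the phases $l\ge j$. For $k<m$ we have $\tau_{k+1}^2-\tau_k^2\le\gamma_1\tau_k/4$. With $\|M\|\le2$ and (10), this gives
$$(\tau_{k+1}^2-\tau_k^2)\|e^{k+1}\|_M^2\le\gamma_1\tau_k\|x^{k+1}\|^2+\gamma_1\sigma_kr_k\le\tau_kh_k+r_k .$$
By (9), $W_m\le W_0$, and $W_0$ is bounded by an absolute constant if we take $d^0=0$. Moreover, $\tau_m\ge2^{-j}N/(12\Lambda_j)$. Lemma 2 yields
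$$\|x^N-x^*\|\le C\sigma_m\sqrt{W_m}\le C\Lambda_j2^j/N .$$

Conversely, assume the first statement and fix $J\ge2$. Put $\rho_k=\sum_{i=k}^{N-1}\sigma_i$. By (18), $E_0\ge\exp(-\rho_0)$, so we can choose $N$ with $\rho_0\ge2^{J+1}$.

Let $m_l$ be the first index with $\rho_{m_l}\le2^l$, and put $n_l=m_l-m_{l+1}$. Then $\sum_ln_l\le N$. For $2\le j\le J$, Lemma 6 applies with $m=m_j$ and $\gamma_1=2^{-j}$, and gives
$$E_j\ge c\,(2^j/\Theta_{m_j})^{1/2}.$$

If $l\ge2$ and $m_l>0$, then $\rho_{m_l}>2^l-1$. So the $n_{l-1}$ step sizes with indices in $[m_l,m_{l-1})$ sum to at least $2^{l-2}$. By monotonicity, $\tau_k\le2^{2-l}n_{l-1}$ for all $k<m_l$. Consequently,
$$\Theta_{m_j}\le4\sum_{l\ge j}2^{-l}n_ln_{l-1}.$$
Combining these estimates with the assumed bound on $E_j$, we obtain
$$\frac1{\Lambda_j}\le\frac CN\sqrt{2^j\Theta_{m_j}}\le\frac CN\sum_{l\ge j}2^{(j-l)/2}(n_l+n_{l-1}).$$
The sum of the right-hand sides over $2\le j\le J$ is bounded independently of $J$ and $N$. Hence $\sum_j1/\Lambda_j<\infty$. ∎

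For example, as $\gamma_1\to0$, a loss factor $\log^{1+\epsilon}(1/\gamma_1)$ is achievable for each $\epsilon>0$, whereas $\log(1/\gamma_1)$ is not.

## 5 Summary and conclusions

The bound $\gamma^*=2\gamma_1/\|M\|$ of Bredies and Sun is the exact threshold both for the accelerated rates and for convergence on all solvable problems. The table collects the results for (paDR) and (aCP) under rule (2), with $\kappa=\gamma^*/\gamma$.

| Factor | Squared primal distance | Restricted gap | Dual iterates |
|---|---|---|---|
| $\gamma<\gamma^*$ | $o(k^{-2})$, with sharp summability | ergodic $O(k^{-2})$, attained; tail $o(k^{-2})$, with sharp summability | weakly convergent |
| $\gamma=\gamma^*$ | $O(k^{-2})$, attained | ergodic $O(k^{-2})$, attained | weakly convergent |
| $\gamma>\gamma^*$ | $O(k^{-2\kappa})$, attained | ergodic $O(k^{-2\kappa})$, attained | $O(k^{1-\kappa})$, with sharp exponent |

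For (aDR) with monotone step sizes chosen in advance, the rate $O(1/k^2)$ on all problems requires knowing either a lower bound on the modulus or the number of iterations. Our lower bounds in Section 4 do not cover non-monotone or data-dependent step sizes. We have also not treated (aCP) in the boundary case $\sigma_0\tau_0\|K\|^2=1$.

## References

1. K. Bredies, H. Sun. Accelerated Douglas–Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282, 2016.
2. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
3. A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.
4. D. Davis, W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* 25, 2017.
5. Q. Tran-Dinh, Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. *SIAM J. Optim.* 30, 2020.
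6. H. Attouch, J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26, 2016.
7. H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.* 25, 2019.
8. U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint, 2025.
9. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu. No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557, 2026.
10. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
11. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
12. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.
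13. Y. Han, F. Guan, K. Lv, Y. Bai, J. Yuan. An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles. arXiv:2612.48343.
14. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.
15. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
16. V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.
17. J. Eckstein, D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 1992.
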